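# Near-Optimal Scheduling of Multiple Sensors with Packet Length Constraint at a Constant-Factor Higher Data Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ sensors that send local state estimates to a remote estimator over $m$ lossless channels. The estimate of sensor $i$ consists of $d_i$ packets, and an interrupted transmission is lost. We prove that a constant increase of the data rate makes this scheduling problem tractable. For every $\varepsilon\in(0,1]$ there is a factor $\kappa=O(\varepsilon^{-6})$, independent of $n$, $m$, the packet lengths and the dynamics, with the following property. One can compute a schedule which, on the same $m$ channels at $\kappa$ times the rate, has average estimation error at most $1+\varepsilon$ times the optimum at the original rate. The number of arithmetic operations is polynomial in $n$, $\log(1/\varepsilon)$ and the logarithm of the largest relevant holding time. The result holds for all nonnegative nondecreasing penalties of the holding time. For convex penalties, which include those of scalar unstable processes, an absolute constant factor suffices to match the optimum. Our constants are large. For general penalties, no finite approximation ratio can be certified in polynomial time at the original rate unless P = PSPACE.

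**Keywords:** Sensor scheduling, packet length, remote estimation, approximation algorithm, resource augmentation.

## 1. INTRODUCTION

A remote estimator that monitors many processes can listen to only a few sensors at once. The error for each process grows while its sensor waits, and it grows exponentially if the process is unstable. The order of transmissions therefore has a large effect on estimation quality.

Most results on this problem assume that an estimate fits into one packet. Shi and Zhang (2012) solved the case of two processes. Han et al. (2017) reduced the case of several processes to a finite Markov decision process (MDP) and derived a lower bound from duty cycles. Wu et al. (2018) proposed an index policy. Its asymptotic optimality rests on Weber and Weiss (1990) and concerns a bandwidth that grows in proportion to the number of sensors.

Wu, Ren, Dey and Shi (2016) introduced unequal packet lengths. They formulated an MDP and studied the consistency and threshold structure of its optimal policies, mainly for two sensors and one channel. The MDP has exponentially many states in $n$, so their work leaves open how to find a provably good schedule for a large network. Recent index policies for unequal lengths are heuristic (Mukherjee et al., 2026).

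Guarantees are known for two special penalties. For linear penalties, Kenyon et al. (2000) gave an approximation scheme for equal lengths, and Kenyon and Schabanel (2003) gave a constant-factor approximation for unequal lengths on one channel. For hard deadlines, equal lengths and one channel, the problem is pinwheel scheduling. It is PSPACE-complete (Fotakis et al., 2026), and a relaxed version has an approximation scheme (Kleinberg and Mishra, 2026). The work closest to ours is that of Bar-Noy et al. (2012), who meet deadlines for jobs of arbitrary lengths with at most eight times the optimal number of channels.

We treat arbitrary penalties, packet lengths and bandwidth together. We keep the number of channels and raise the data rate by a constant factor, a form of comparison due to Kalyanasundaram and Pruhs (2000). A higher rate does not substitute for more channels, because a long transmission still blocks its channel. The cost can be dominated by rare moments at which many long transmissions coincide. This paper makes two contributions.

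1) We give a polynomial algorithm whose schedule, at a rate factor depending only on $\varepsilon$, costs at most $1+\varepsilon$ times the original optimum (Theorem 3.6). To our knowledge, no rate factor independent of the instance was known for this problem.

2) We identify a policy structure that achieves this. A table indexed by a time scale and a number of free channels replaces the MDP. We also show that no constant rate factor suffices if each sensor is tied to one channel.

Rounding to nested intervals is a standard device (Holte et al., 1989; Bar-Noy et al., 2012). Bansal et al. (2007) and Im et al. (2015) combined it with extra speed for finite sets of jobs. We also use the digit reversal of van der Corput (1935). The new steps are a convexity argument for the square root of the optimal cost and a packing theorem that loses no channel.

Section 2 states the problem and Section 3 presents the results. Section 4 gives an example and Section 5 concludes. The two longer proofs are in the Appendix.

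*Notation:* We write $x^+=\max(x,0)$, $\mathbf 1[\cdot]$ for an indicator, $|v|$ for the length of an interval $v$, and $\mathbb P$ and $\mathbb E$ for probability and expectation.

## 2. SYSTEM SETUP AND PROBLEM FORMULATION

Sensor $i\in\{1,\dots,n\}$ observes the process
$$x^{(i)}_{t+1}=A_ix^{(i)}_t+w^{(i)}_t,\qquad y^{(i)}_t=C_ix^{(i)}_t+v^{(i)}_t .$$
The noises are independent and Gaussian, with covariances $Q_i\succeq0$ and $R_i\succ0$. The pair $(A_i,C_i)$ is detectable and $(A_i,\sqrt{Q_i})$ is stabilizable. Each sensor runs a Kalman filter in steady state, with error covariance $\overline P_i$.

Let $h_i(X)=A_iXA_i^T+Q_i$. If the newest estimate received from sensor $i$ is $\tau$ steps old, the trace of the remote error covariance is
$$f_i(\tau)=\operatorname{Tr}h_i^\tau(\overline P_i).$$
This function is nondecreasing (Shi and Zhang, 2012, Lemma 3.1). From now on, $f_i$ may be any nonnegative nondecreasing penalty.

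At *rate* $\kappa$, each time step is divided into $\kappa$ slots. In each slot at most $m\le n$ sensors are active, and each active sensor sends one packet. A sensor takes its newest local estimate when it becomes active or has just completed a transmission. The estimate is delivered after $d_i$ consecutive active slots, and it is lost if the sensor is deactivated earlier. The model of Wu et al. (2016) has $\kappa=1$; its requirement of exactly $m$ active sensors is covered in Remark 3.9.

Let $\alpha_i(s)$ be the number of slots from the start of the latest delivered transmission of sensor $i$ to the start of slot $s$, with $\alpha_i(0)=d_i$. The holding time at step $t$ is $\tau_i(t)=\lceil\alpha_i(\kappa t)/\kappa\rceil$. A schedule $\sigma$ is a possibly random sequence of active sets. Its cost at rate $\kappa$ is
$$J_\kappa(\sigma)=\limsup_{T\to\infty}\frac1T\,\mathbb E\Big[\sum_{t=0}^{T-1}\sum_{i=1}^n f_i(\tau_i(t))\Big].$$
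The benchmark is $J^*=\inf_\sigma J_1(\sigma)$.

**Problem 2.1.** Given $\varepsilon\in(0,1]$, efficiently find a schedule with $J_\kappa(\sigma)\le(1+\varepsilon)J^*$, where $\kappa$ depends only on $\varepsilon$.

To measure efficiency we need the range of holding times that matter. Let $D=\sum_id_i$. Round robin shows that $J^*\le\bar J:=\sum_if_i(2D)$. An integer $H\ge2D$ is a *horizon* if every sensor satisfies
$$f_i(H)>2\bar J\qquad\text{or}\qquad \sup_\tau f_i(\tau)\le(1+\varepsilon/12)f_i(H).\tag{1}$$
Every sufficiently large $H$ is a horizon. For example, suppose that $c_1\Lambda_1^\tau\le f_i(\tau)\le c_2\Lambda_2^\tau$ for all $i$, with $0<c_1\le c_2$ and $1<\Lambda_1\le\Lambda_2$, as holds for unstable processes. Then any integer
$$H>\frac{2D\log\Lambda_2+\log(2nc_2/c_1)}{\log\Lambda_1}$$
will do.

## 3. MAIN RESULTS

We first move the problem to a tree of time intervals. We then state two structural theorems and combine them in a dynamic program. The following constants depend only on $\varepsilon$:
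$$\delta=\frac{\varepsilon}{12},\qquad \theta=\frac{\delta^3}{520},\qquad \Gamma=\frac{8}{\theta\delta},\qquad N=\Big\lceil\frac{4\Gamma}{3\delta}\Big\rceil .$$
Let $L$ be the least power of $4$ greater than $N$. Throughout this section, $\kappa$ is the least odd integer with $\kappa\ge136L/\delta$. Thus $\kappa=O(\varepsilon^{-6})$.

### 3.1 Tree Formulation

The formulation has four ingredients.

1) *Nodes.* A node of level $a\ge0$ is an interval $[p4^a,(p+1)4^a)$ with $p$ a nonnegative integer. Any two nodes are nested or disjoint. Sensor $i$ has level $\ell_i=\lfloor\log_4d_i\rfloor$.

2) *Demands.* Let $b(x)$ be the least integer with $\delta4^{b(x)}\ge Lx$, and put $K=b(H)$. Note that $b(x)>\ell_i$ for $x>d_i$. A demand is a pair $e=(i,b)$ with $\ell_i<b\le K$. Its *windows* are the nodes of level $b$. We write $\ell_e=\ell_i$ and $b_e=b$, and define its load and weight by
$$u_e=4^{\ell_i-b},\qquad w_e=\sum_{d_i<x\le H,\ b(x)=b}\big(f_i(x)-f_i(x-1)\big).$$
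Let $E_k$ be the set of demands with $b_e\le k$. For $z\in[0,1]^{E_k}$ put
$$y_z(a)=\sum_{e\in E_k:\ \ell_e\ge a}z_eu_e .$$
We write $y_S$ when $z$ is the indicator of a set $S$.

3) *Allocations.* These represent the benchmark. An allocation on a level-$k$ node is a set of *pieces* $(i,v)$, where $\ell_i<k$ and $v$ is a level-$\ell_i$ node inside the given node. It serves a window of $(i,b)$ if the window contains at least $N$ pieces of sensor $i$.

4) *Timetables.* These represent our schedules. A timetable on a level-$k$ node is a finite family of *transmissions* inside that node. A transmission of sensor $i$ is a half-open interval of length $4^{\ell_i}/2$ with endpoints in $\frac12\mathbb Z$. The timetable serves a window of $(i,b)$ if the window contains one transmission of sensor $i$.

An allocation or timetable *uses $j$ channels* if every point lies in at most $j$ of its pieces or transmissions. Its cost is
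$$\sum_{e\in E_k}w_e\cdot(\text{fraction of the windows of $e$ in the node that are not served}).$$
Let $U(k,j)$ be the least cost of an allocation on a level-$k$ node that uses $j$ channels. We never compute $U$.

Put $J_0=\sum_if_i(d_i)$. The link with the original cost is the inequality
$$f_i(\min(\tau,H))\le f_i(d_i)+\sum_{d_i<x\le H}\big(f_i(x)-f_i(x-1)\big)\mathbf 1[\tau\ge x],\tag{2}$$
which is an equality for $\tau\ge d_i$.

**Lemma 3.1.** $J^*\ge J_0+(1-\delta)U(K,m)$.

**Proof:** Take any realization of a schedule at rate 1, and draw each time step with length $L$. A delivered transmission of sensor $i$ has length $d_iL\ge(N+1)4^{\ell_i}$, so it contains at least $N$ nodes of level $\ell_i$. Take all such nodes as pieces. On every level-$K$ node this gives an allocation that uses $m$ channels.

Let $d_i<x\le H$, and consider an unserved window of $(i,b(x))$ that begins at step $t_0$. It consists of $4^{b(x)}/L\ge x/\delta$ whole steps and contains no delivered transmission of sensor $i$. Hence $\tau_i(t)>t-t_0$ throughout the window, and $\tau_i(t)\ge x$ for at least a fraction $1-\delta$ of its steps. At rate 1 we always have $\tau_i\ge d_i$. Summing (2) over sensors and steps proves the claim. ∎

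**Lemma 3.2.** Suppose a timetable on a level-$K$ node uses $m$ channels and has cost at most $V$, where $J_0+V\le2\bar J$. Then it yields a periodic schedule $\sigma$ with $J_\kappa(\sigma)\le(1+\delta)(J_0+V)$.

**Proof:** Repeat the timetable periodically, and let one unit of length be 8 slots. Make each sensor active on the union of its transmissions. At most $m$ sensors are then active in any slot.

A transmission of sensor $i$ covers $4^{\ell_i+1}>d_i$ slots. The estimate being sent in its first slot was started fewer than $d_i$ slots earlier, and it is delivered before the transmission ends.

Let $d_i<x\le H$ and $b=b(x)$. If the window of $(i,b)$ preceding the one that contains slot $s$ is served, then
$$\alpha_i(s)\le16\cdot4^b+d_i\le17\cdot4^b\le\frac{68Lx}{\delta}\le\kappa(x-1),\tag{3}$$
where the last step uses $x\ge2$. For $s=\kappa t$ this gives $\tau_i(t)<x$. The period $8\cdot4^K$ is coprime to $\kappa$, so the slots $\kappa t$ are equidistributed over the period. By (2), the average of $\sum_if_i(\min(\tau_i(t),H))$ is at most $J_0+V$.

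It remains to remove the truncation at $H$. A sensor with $f_i(H)>2\bar J$ must appear in the timetable, since otherwise this average would exceed $2\bar J$. Its level-$K$ windows are therefore served, and (3) gives $\tau_i<H$ after the first period. For every other sensor, (1) gives $f_i(\tau)\le(1+\delta)f_i(\min(\tau,H))$. ∎

### 3.2 Structural Results

Let $\varphi_k:[0,m]\to[0,\infty)$ be the lower convex envelope of the points $(j,\sqrt{U(k,j)})$, $j=0,\dots,m$. Set $\varphi_k(x)=\infty$ for $x<0$. The function $\varphi_k$ is convex, nonincreasing, and affine between consecutive integers. Moreover,
$$\varphi_k(j)^2\le U(k,j),\qquad \varphi_k(0)^2=\sum_{e\in E_k}w_e .$$

The first theorem extracts from the benchmark a choice of demands that are worth serving.

**Theorem 3.3.** *Convex certificate.* Let $1\le k\le K$, let $j\in\{0,\dots,m\}$, and put $\beta=\varphi_k(j)$. There is a vector $z\in[0,1]^{E_k}$ such that
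$$\sum_ew_e(1-z_e)^2\le\frac{\beta^2}{1-\delta},\tag{4}$$
$$\varphi_a\big(j-\Gamma y_z(a)\big)\le\beta\qquad(0\le a<k),\tag{5}$$
$$\sum_eu_e\Big(\big(\varphi_{\ell_e}(j-z_e)-\beta\big)^+\Big)^2\le\frac{2\beta^2}{\Gamma}.\tag{6}$$

**Proof:** See Appendix A.1. ∎

Inequality (4) says that little weight is left out. Inequality (5) says that the shorter time scales can spare the channels that the chosen load occupies on average. Inequality (6) controls the time scales at which the loss of even one channel is expensive.

The second theorem serves a chosen set of demands except on a small part of the time axis.

**Theorem 3.4.** *Packing with exits.* Let $S\subseteq E_k$. For $0\le a<k$, let $r(a)\in\{1,\dots,j\}$ satisfy $y_S(a)<\theta r(a)/2$. Then on a level-$k$ node there are a timetable using $j$ channels and a family of disjoint nodes of levels below $k$, called *exits*, with the following properties.

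1. Every window of a demand in $S$ is served or is contained in an exit.
2. Every point of a level-$a$ exit lies in at most $r(a)$ transmissions.
3. The fraction $\eta_a$ of the node covered by level-$a$ exits satisfies $\eta_a\le\sum_{e\in S:\,\ell_e=a}u_e$, and $\sum_a\eta_a\le65\theta$.

**Proof:** See Appendix A.2. ∎

Inside a level-$a$ exit, $j-r(a)$ channels are free throughout, and no work is inherited from longer time scales. The exit is therefore a smaller instance of the same problem.

### 3.3 Scheduling Policy

We compute a table $V(k,j)$ for $0\le k\le K$ and $0\le j\le m$, in order of increasing $k$. Set $V(0,j)=0$ and $V(k,0)=\sum_{e\in E_k}w_e$. For $k,j\ge1$ and a threshold $Z\ge0$, proceed as follows.

1) For $a<k$, let $r_Z(a)$ be the largest $r\in\{1,\dots,j\}$ with $V(a,j-r)\le Z$. If there is none, call level $a$ *critical* and set $r_Z(a)=1$.

2) Put $\pi_e=u_eV(\ell_e,j-1)$ if $\ell_e$ is critical, and $\pi_e=0$ otherwise. For $S\subseteq E_k$ define
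$$F_Z(S)=\sum_{e\in E_k\setminus S}w_e+\sum_{e\in S}\pi_e+65\theta Z .$$

3) Round every load down to a multiple of $\theta/(4nK)$, and let $\tilde y_S$ be $y_S$ computed with the rounded loads. Let $S_Z$ minimize $F_Z$ subject to
$$\tilde y_S(a)\le\theta r_Z(a)/4\qquad(0\le a<k).\tag{7}$$

Finally, set $V(k,j)=\min_{Z\ge0}F_Z(S_Z)$.

Step 3 is the standard knapsack recursion. Process the demands in order of decreasing $\ell_e$, and use the rounded load chosen so far as the state. There are at most $nK$ demands and $nKm+1$ states.

The quantities $r_Z$ and $\pi_e$ change only when $Z$ reaches a table entry. It therefore suffices to try $Z=0$ and the values $V(a,j')$ with $a<k$ and $j'<j$. The whole table takes $O(n^2m^3K^4)$ arithmetic operations.

**Lemma 3.5.** For all $k$ and $j$, there is a timetable on a level-$k$ node that uses $j$ channels and has cost at most $V(k,j)$. Moreover,
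$$V(k,j)\le c\,\varphi_k(j)^2,\qquad\text{where } c=(1-\delta)^{-4}.$$

**Proof:** We use induction on $k$. If $k=0$ or $j=0$, the empty timetable works and the inequality is immediate. Let $k,j\ge1$.

*The timetable.* Take the minimizing $Z$. Rounding changes any sum of loads by less than $\theta/4$, so (7) gives $y_{S_Z}(a)<\theta r_Z(a)/2$. Apply Theorem 3.4. In every level-$a$ exit, add the timetable for $(a,j-r_Z(a))$. By property 2 the result uses $j$ channels. By property 1 its cost is at most
$$\sum_{e\in E_k\setminus S_Z}w_e+\sum_a\eta_aV(a,j-r_Z(a)).$$
By property 3, the critical levels contribute at most $\sum_{e\in S_Z}\pi_e$ to the second sum, and the other levels at most $65\theta Z$. The total is at most $V(k,j)$.

*The inequality.* Take $\beta$ and $z$ from Theorem 3.3, and put
$$S=\{e:z_e\ge\delta\},\qquad Z=4c\beta^2/\delta^2 .$$

We first check (7). Let $r=\lfloor\Gamma y_z(a)\rfloor$. By (5), $r\le j$ and $\varphi_a(j-r)\le\beta$. The induction hypothesis gives $V(a,j-r)\le c\beta^2\le Z$. Hence $r_Z(a)\ge\max(1,r)\ge\Gamma y_z(a)/2$, and
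$$\tilde y_S(a)\le\frac{y_z(a)}{\delta}\le\frac{2r_Z(a)}{\Gamma\delta}=\frac{\theta r_Z(a)}4 .$$
It follows that $V(k,j)\le F_Z(S)$. We bound the three terms of $F_Z(S)$.

By (4), the first term is at most $\beta^2/(1-\delta)^3=c(1-\delta)\beta^2$.

For the second term, let $e\in S$ with $a=\ell_e$ critical. Then $c\varphi_a(j-1)^2\ge V(a,j-1)>Z$, so $\beta<\delta\varphi_a(j-1)/2$. Since $\varphi_a$ is affine and nonnegative on $[j-1,j]$, we have $\varphi_a(j-z_e)\ge\delta\varphi_a(j-1)$. Therefore
$$\varphi_a(j-z_e)-\beta\ge\frac\delta2\,\varphi_a(j-1).$$
Using $\pi_e\le cu_e\varphi_a(j-1)^2$ and (6), we obtain
$$\sum_{e\in S}\pi_e\le\frac{4c}{\delta^2}\cdot\frac{2\beta^2}{\Gamma}=\frac{c\theta\beta^2}{\delta}\le\frac{c\delta\beta^2}2 .$$

The third term is $65\theta Z=c\delta\beta^2/2$. The three bounds add up to $c\beta^2$. ∎

The factor $c$ does not grow with the depth of the recursion. This is why the guarantee is independent of $m$ and of the packet lengths.

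**Theorem 3.6.** *Near-optimality at a constant rate factor.* For every $\varepsilon\in(0,1]$ there is an integer $\kappa=O(\varepsilon^{-6})$ with the following property. Given any $n$, $m$, packet lengths, nonnegative nondecreasing penalties and a horizon $H$, the above algorithm determines a periodic schedule $\sigma$ on $m$ channels and a number $B$ such that
$$J_\kappa(\sigma)\le B\le(1+\varepsilon)J^* .$$
It uses $O(nK)$ evaluations of the penalties and $O(n^2m^3K^4)$ arithmetic operations, where $K=O(\log(H/\varepsilon))$. The schedule can then be generated with a number of operations per slot that is polynomial in $n$ and $K$.

**Proof:** Put $V=V(K,m)$ and $B=(1+\delta)(J_0+V)$. Lemmas 3.5 and 3.1 give
$$V\le cU(K,m)\le(1-\delta)^{-5}(J^*-J_0).\tag{8}$$
We have $(1+\delta)(1-\delta)^{-5}\le(1-6\delta)^{-1}\le1+\varepsilon$. Hence $B\le(1+\varepsilon)J^*\le2\bar J$, and Lemma 3.2 gives $J_\kappa(\sigma)\le B$.

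Each weight $w_e$ is a telescoping sum and needs two evaluations. The work for the table was counted above. The generation of the schedule is described at the end of Appendix A.2. ∎

**Corollary 3.7.** *Convex penalties.* There is an absolute constant $\kappa'$ such that, if every $f_i$ is convex on $\{\tau\ge d_i\}$, the schedule computed for $\varepsilon=1$ satisfies $J_{\kappa'}(\sigma)\le J^*$.

**Proof:** Take $\kappa'=2\kappa+1$, which is odd. If $f_i$ is constant on $\{\tau\ge d_i\}$, sensor $i$ costs at most $f_i(d_i)$. Otherwise $f_i$ is unbounded, so $f_i(H)>2\bar J$ and the level-$K$ windows of sensor $i$ are served.

Consider a slot $s=\kappa't$ after the first period. Let $x\in(d_i,H]$ be least such that the preceding window of $(i,b(x))$ is served. The demands of sensor $i$ whose preceding windows are unserved have total weight at least $f_i(x-1)-f_i(d_i)$. By (3),
$$\tau_i(t)\le\lceil(x-1)/2\rceil\le(x-1+d_i)/2 .$$
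By convexity and monotonicity, $f_i(\tau_i(t))-f_i(d_i)$ is at most half that weight. Averaging gives $J_{\kappa'}(\sigma)\le J_0+V/2$, which is at most $J^*$ by (8). ∎

The increments of $\operatorname{Tr}h_i^\tau(\overline P_i)$ are $\operatorname{Tr}\big(A_i^\tau(h_i(\overline P_i)-\overline P_i)(A_i^\tau)^T\big)$, and $h_i(\overline P_i)\succeq\overline P_i$. The corollary therefore applies whenever $A_i^TA_i\succeq I$ for all $i$, and in particular to scalar unstable processes.

**Corollary 3.8.** *Deadlines.* There are an absolute constant $\kappa$ and a polynomial algorithm that, given deadlines $x_i\ge d_i$, does one of two things. It either certifies that no rate-1 schedule eventually keeps $\tau_i\le x_i$ for all $i$, or it finds a rate-1 schedule on the same $m$ channels that eventually keeps $\tau_i\le\kappa x_i$ for all $i$.

**Proof:** Take $f_i(\tau)=\mathbf 1[\tau>x_i]$, $\varepsilon=1$ and $H=2D+\max_ix_i$. If $B>0$, then $J^*>0$ and the deadlines cannot be met. If $B=0$, every window of every demand $(i,b(x_i+1))$ is served. Then (3) gives $\alpha_i\le\kappa x_i$ after the first period, and $\tau_i=\alpha_i$ at rate 1. ∎

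**Remark 3.9.** Inequality (3) remains true if further sensors are activated in unused positions. Our schedule can thus be padded to have exactly $m$ active sensors in every slot. That requirement can only raise the benchmark, so all the results also hold under it.

**Remark 3.10.** For general penalties the increase in rate cannot be omitted. Take $m=1$, $d_i=1$ and $f_i(\tau)=\mathbf 1[\tau>x_i]$. Then $J^*=0$ exactly when the pinwheel instance $(x_1,\dots,x_n)$ is schedulable, because a long enough run without a violation repeats a state. Deciding this for deadlines written in binary is PSPACE-complete (Fotakis et al., 2026, Theorem 1.1). A polynomial-time analogue of Theorem 3.6 with $\kappa=1$, and any finite factor in place of $1+\varepsilon$, would imply P = PSPACE.

## 4. AN EXAMPLE

This section shows that two simpler approaches fail at every constant rate factor. Fix any rate $\kappa$ and an integer $M\ge8\kappa$. Take $n=3$, $m=2$ and $f_i(\tau)=\mathbf 1[\tau>x_i]$, with
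$$(d_1,d_2,d_3)=(1,M^2,M^4),\qquad(x_1,x_2,x_3)=(2,2M^3,2M^5).$$
At rate 1, start sensor 2 at the multiples of $M^3$ and sensor 3 at the multiples of $M^5$. Let sensor 1 be active unless both of the others are. Sensors 2 and 3 incur no cost, and sensor 1 is silent in a fraction $M^{-2}$ of the slots. Thus $J^*\le M^{-2}$.

*Tying sensors to channels.* If each sensor always uses the same channel, two sensors $i<i'$ share one. At rate $\kappa$, each delivered transmission of $i'$ causes at least $d_{i'}/\kappa-x_i-1\ge d_{i'}/(2\kappa)$ steps with $\tau_i>x_i$. It provides at most $x_{i'}=2Md_{i'}$ steps at which sensor $i'$ has zero cost. Hence
$$J_\kappa\ge\frac1{4\kappa M}\ge\frac{M}{4\kappa}J^*,$$
and the ratio is unbounded as $M\to\infty$.

*Comparing with duty cycles.* The relaxation behind index policies bounds only the average number of active sensors. Its value here is zero, since duty cycles $1$, $1/M$ and $1/M$ meet all deadlines.

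Now consider a delivered transmission of sensor 3 at rate $\kappa$. It lasts at least $8M^3$ steps. Either sensor 2 misses its deadline during this time, or the transmission contains a complete transmission of sensor 2, during which sensor 1 misses its deadline. Each delivery of sensor 3 thus forces a unit of cost, and every schedule has $J_\kappa\ge1/(2M^5)>0$. This relaxation therefore cannot serve as the lower bound in Theorem 3.6.

## 5. CONCLUSION

For lossless channels, we have shown that a constant increase of the data rate allows a polynomial algorithm to come within $1+\varepsilon$ of the optimal estimation cost. The increase depends only on $\varepsilon$, and no additional channel is used. The policy follows one plan until too many transmissions overlap, and then uses a precomputed plan for the remaining channels while the overlap lasts.

We have not optimized the rate factor, and its present value is far too large to be a design rule. The smallest possible factor and an extension to lossy channels remain open.

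## Appendix A. PROOFS

In both proofs we take the given level-$k$ node to be $[0,4^k)$ and call it the root.

### A.1 Proof of Theorem 3.3

**Proof:** The set of triples $(j,\beta,z)\in[0,m]\times[0,\infty)\times[0,1]^{E_k}$ that satisfy (4)–(6) is convex. Indeed, (5) bounds a convex function by $\beta$. After taking square roots, (4) and (6) each bound a weighted Euclidean norm of nonnegative convex functions by a multiple of $\beta$.

The point $(j,\varphi_k(j))$ is a convex combination of points $(j',\sqrt{U(k,j')})$ with $j'$ an integer. It therefore suffices to find $z$ when $j$ is an integer and $\beta=\sqrt{U(k,j)}$.

Fix an allocation of cost $\beta^2$ that uses $j$ channels, and let $\xi$ be a uniform point of the root. Let $X_a$ be the number of level-$a$ pieces containing $\xi$, and put $Y_a=\sum_{a'\ge a}X_{a'}$. On a level-$a$ node $v$, the variable $Y_a$ has a constant value $Y(v)$.

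The pieces of levels below $a$ inside $v$ form an allocation that uses $j-Y(v)$ channels. Hence every family $\mathcal F$ of disjoint nodes of levels below $k$ satisfies
$$\sum_{v\in\mathcal F}\frac{|v|}{4^k}\,U\big(\operatorname{level}(v),\,j-Y(v)\big)\le\beta^2.\tag{9}$$

Set $z_e=1$ if at least a fraction $\delta$ of the windows of $e$ are served, and $z_e=0$ otherwise. Each demand with $z_e=0$ costs at least $(1-\delta)w_e$, which proves (4).

For a sensor $i$, let $b$ be least with $z_{(i,b)}=1$, if there is such a $b$. The pieces of this sensor cover at least a fraction $\delta Nu_{(i,b)}$ of the root. On the other hand, $\sum_{b'\ge b}u_{(i,b')}\le\frac43u_{(i,b)}$. Since $3\delta N/4\ge\Gamma$,
$$\mathbb EX_a\ge\Gamma\sum_{e:\,\ell_e=a}z_eu_e.\tag{10}$$
Now use monotonicity, Jensen's inequality, and (9) for the family of all level-$a$ nodes:
$$\varphi_a(j-\Gamma y_z(a))\le\varphi_a(j-\mathbb EY_a)\le\mathbb E\varphi_a(j-Y_a)\le\big(\mathbb EU(a,j-Y_a)\big)^{1/2}\le\beta .$$
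This proves (5), and it also shows that $\varphi_a(j)\le\beta$.

If $j=0$, then $z=0$ and the left side of (6) vanishes. For $j\ge1$, put $\Delta_a=\varphi_a(j-1)-\varphi_a(j)\ge0$. Then $(\varphi_{\ell_e}(j-z_e)-\beta)^+\le z_e\Delta_{\ell_e}$. By (10), the left side of (6) is at most $\Gamma^{-1}\mathbb E\sum_aX_a\Delta_a^2$.

For $1\le h\le Y_0$, let $a_h$ be the highest level $a$ with $Y_a\ge h$. Exactly $X_a$ values of $h$ have $a_h=a$, so
$$\sum_aX_a\Delta_a^2=\sum_{h=1}^{Y_0}\Delta_{a_h}^2 .$$
For $a=a_h$, convexity and monotonicity give
$$h\Delta_a\le\varphi_a(j-h)\le\varphi_a(j-Y_a)\le\sqrt{U(a,j-Y_a)} .$$
For fixed $h$, the maximal nodes $v$ with $Y(v)\ge h$ are disjoint. Applying (9) to them yields
$$\mathbb E\big[\Delta_{a_h}^2\mathbf 1[h\le Y_0]\big]\le\beta^2/h^2 .$$
Since $\sum_hh^{-2}<2$, inequality (6) follows. ∎

The last step explains the square root in the definition of $\varphi_k$. The same argument with the convex envelope of $U$ itself would produce $\sum_{h\le m}1/h$, and the rate factor would depend on $m$.

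### A.2 Proof of Theorem 3.4

**Proof:** All demands in this proof belong to $S$. Put $q(a)=\lfloor y_S(a)/\theta\rfloor$. Then $q$ is nonincreasing in $a$ and $q(k)=0$. The hypothesis gives $2q(a)<r(a)$, so
$$2q(a)+1\le r(a)\qquad(0\le a<k).\tag{11}$$

*1) Cuts and bands.* Call a level $a<k$ a *cut* if $q(a)>q(a+1)$. For any other level $a<k$, its *top* is the lowest cut above it, or $k$ if there is none. The non-cut levels with the same top form a *band*. The function $q$ is constant on a band together with its top. Hence the demands with $\ell_e$ in a given band have total load below $\theta$.

A demand $e$ is *long* if some cut $a$ satisfies $\ell_e\le a<b_e$, and it is then assigned to the lowest such cut. Otherwise it is *short*. For a short demand, all levels in $[\ell_e,b_e)$ lie in one band, and $b_e$ is at most the top of that band.

*2) Marks.* Fix a non-cut level $a$. Let $\lambda_a<\theta$ be the total load of the short demands with $\ell_e=a$. Partition $[0,\lambda_a)$ into half-open intervals $I_e$ of lengths $u_e$, one for each such demand.

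For $p=\sum_sp_s4^s$ written in base 4, let $\operatorname{rev}(p)=\sum_sp_s4^{-s-1}$. The node $[p4^a,(p+1)4^a)$ is a *mark* of $e$ if $\operatorname{rev}(p)\in I_e$.

Let $v$ be a node of level $b\ge a$. Over the level-$a$ nodes inside $v$, the values of $\operatorname{rev}$ are exactly the points in $[0,1)$ of a grid with spacing $4^{a-b}$. Consequently, every window of a short demand contains exactly one of its marks. Also, the level-$a$ marks cover at most a fraction $\lambda_a+4^{a-b}$ of $v$. These two facts give the following bound.

> (M) The marks of any one band that lie strictly inside a node $v$ have total length at most $(\theta+\frac13)|v|$. If the level of $v$ is at least the top of the band, their total length is at most $\theta|v|$.

*3) Exits.* Let $\mu(v)$ be the number of marks containing $v$, including $v$ itself if it is a mark. The exits are the maximal nodes $v$ with $\mu(v)>q(\operatorname{level}(v))$. A node is *live* if it is not contained in an exit.

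The root is live. From parent to child, $q$ does not decrease, and $\mu$ increases by one if the child is a mark and is otherwise unchanged. So a level-$a$ exit is a mark and has $\mu=q(a)+1$. In particular $\eta_a\le\lambda_a$.

We claim that the exits cover at most half of each live node, and at most a fraction $65\theta$ of the root. The latter completes property 3.

Let $v$ be a live node of level $b$, and let $\xi$ be a uniform point of $v$. Let $c_1>c_2>\cdots$ be the cuts below $b$. Let $G_0$ count the marks containing $\xi$ at levels strictly between $c_1$ and $b$, or at all levels below $b$ if there is no such cut. For $s\ge1$, let $G_s$ count the marks containing $\xi$ in the band with top $c_s$; this band may be empty.

By (M), $\mathbb P(G_0\ge1)\le\theta+\frac13$, and this probability is at most $\theta$ if $v$ is the root.

For $s\ge1$, condition on the level-$c_s$ node containing $\xi$, which determines $G_1,\dots,G_{s-1}$. By (M), a first mark of the band occurs with probability at most $\theta$. Inside any such mark, a further one occurs with probability at most $\theta+\frac13\le\frac12$. Thus $G_s\ge h$ has conditional probability at most $\theta2^{1-h}$, and the conditional expectation of $(3/2)^{G_s}$ is at most
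$$1+\frac\theta2\sum_{h\ge1}(3/4)^{h-1}=1+2\theta .$$
Apply Markov's inequality to $(3/2)^{G_1+\dots+G_s}-1$. Since $1+2\theta\le9/8$,
$$\mathbb P(G_1+\dots+G_s\ge s)\le\frac{(1+2\theta)^s-1}{(3/2)^s-1}\le\frac{2\theta s(9/8)^{s-1}}{\frac12(3/2)^{s-1}}=4\theta s(3/4)^{s-1}.$$
These bounds sum to $64\theta$.

Suppose that $G_0=0$ and that $\xi$ lies in an exit of level $a$. Then $a$ belongs to the band with top $c_s$ for some $s\ge1$. We have $q(a)\ge q(b)+s$ and $\mu(v)\le q(b)$, so $G_1+\dots+G_s\ge s$. The exits therefore cover at most a fraction $\frac13+65\theta\le\frac12$ of $v$, and at most $65\theta$ if $v$ is the root. This proves the claim.

*4) Short demands.* In the first half of each live mark, place one transmission for its demand. In each exit $v$, place back to back one transmission for every short demand of the same band that has a mark contained in $v$. By (M), these marks, including $v$ itself, have total length at most $2|v|$. A transmission is half as long as its mark, so the transmissions fit on one channel.

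Let $W$ be a live window of a short demand $e$. If its mark is live, then $W$ is served. Otherwise the mark lies in an exit $v$ strictly inside $W$. The level of $v$ is in $[\ell_e,b_e)$, which is part of the band of $e$. So $v$ carries a transmission for $e$, and again $W$ is served.

*5) Long demands.* Fix a cut $a$ and put $g=q(a)-q(a+1)\ge1$. The demands assigned to this cut have $\ell_e=a$ or have $\ell_e$ in the band with top $a$. Their total load is less than
$$\theta(q(a)+1)-\theta q(a+1)\le2\theta g .$$
Their transmissions have length at most $4^a/2$.

Reserve $g$ channels in every live level-$a$ node, and fill these nodes from left to right. To fill a channel, go through the assigned demands that have not yet received a transmission in their current window, in order of increasing $b_e$. Place their transmissions back to back, and stop at the first one that does not fit.

Suppose that an assigned demand $e$ receives no transmission in a live window $W$. Then every reserved channel of every live level-$a$ node in $W$ is more than half filled by demands $e'$ with $b_{e'}\le b_e$. By the claim in step 3, these nodes cover at least half of $W$. The transmissions of those demands in $W$ thus have total length greater than $g|W|/4$.

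However, each such demand receives at most one transmission per window, and its windows partition $W$. The total length is therefore at most $\frac12\cdot2\theta g|W|=\theta g|W|$. This is a contradiction, and property 1 follows.

*6) Number of channels.* A point of a level-$a$ exit lies in at most $q(a)+1$ transmissions from step 4 and at most $q(a)$ from step 5. By (11), this gives property 2. A point outside all exits lies in at most $2q(0)\le r(0)\le j$ transmissions. Hence the timetable uses $j$ channels. ∎

The construction can be carried out in time order. When a node begins, its marks, its status and its list of at most $nK$ transmissions are determined by its index, the values of $\mu$ along its ancestors, and one flag per long demand. Whether a demand has a mark inside a node is decided by testing whether a grid meets $I_e$. At most $K+1$ nodes begin in any slot, and the recursion in Lemma 3.5 has depth at most $K$. This gives the polynomial work per slot stated in Theorem 3.6.
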